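# Compress-and-Estimate Source Coding for an Arbitrary Vector Source in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote source coding, under squared error, of an arbitrary square-integrable vector observed through a matrix of full column rank and white Gaussian noise. The compress-and-estimate (CE) scheme compresses the observation optimally for its own reconstruction and leaves estimation to the decoder. We compare its single-letter distortion with the indirect distortion-rate function. For sources with identity covariance, we determine exactly when the two agree at a positive rate: in particular, the compressed part of the source must be Gaussian and independent of the rest. In general, their ratio at equal rates is unbounded, but a constant factor in rate removes this loss in every dimension. If $\chi$ is the squared condition number of the matrix, then CE at rate $(1+3\chi)R$ has at most twice the optimal distortion at rate $R$, and no rate multiple guarantees a factor below two. As $\varepsilon\downarrow0$, the worst distortion ratio at rate $(1+\varepsilon)R$ is asymptotic to $c_*\chi/\varepsilon$, with an explicit constant $c_*\approx1.097$.

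## I. Introduction

In remote source coding, the encoder sees only a noisy version of the source. The best encoder estimates the source and compresses the estimate, which requires a model of how the observation arose. A general-purpose encoder compresses the observation itself, and the decoder then recovers what it can. This is the compress-and-estimate (CE) scheme.

For a Gaussian vector, Song, Rini, Kipnis and Goldsmith [1] found that CE is optimal below a rate threshold, and they bounded its loss above the threshold. They also observed that CE may spend rate on directions that contain only noise. Their analysis compares two water-filling solutions. Neither solution is available for a non-Gaussian source, where structured signal and noise can compete for rate in the same directions. We ask how much of their picture is due to Gaussianity. Which sources admit a lossless range of rates, and what does CE guarantee for every source?

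#### Previous Work

The indirect problem and the optimality of estimating first are classical [2]–[4]; see [5] for Shannon-type bounds. The single-letter CE distortion and its operational meaning are developed in [6]. Non-Gaussian sources compressed by random spherical codes, which are in general not optimal for the observation, are treated in [7].

The closest results for general sources concern one operating point. Donoho [8] showed that compressing to the noise level produces a posterior sample, whose risk is twice the Bayes risk. This was extended in [9], [10]. In [10, Prop. 2], optimality of that point for the indirect problem is related to an affine relation between two distortion measures. We use the same kind of relation, at every rate, and solve it for the source law.

Other denoising bounds assume a codebook that fits the clean source, as in [11], or a fixed prior and a sufficiently high temperature, as for exponential weights [12]. In CE, both the codebook distribution and the temperature are dictated by the noisy observation. We know of no earlier comparison of CE with the indirect optimum that is uniform over sources, dimensions and rates.

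#### Contributions

We assume throughout that the measurement matrix has full column rank.

- For sources with identity covariance, we give necessary and sufficient conditions for CE to be optimal at a given rate (Theorem 2).
- For every square-integrable source, we bound the CE distortion at rate $\kappa R$ by a dimension-free multiple of the optimum at rate $R$ (Theorem 4). For direct measurements, the bound gives
$$D_{CE}(4R)\le 2D_{X|Y}(R).$$
- We determine the worst multiple exactly for $\kappa\ge1+3\chi$, asymptotically as $\kappa\downarrow1$, and within a factor of three for all $\kappa>1$ (Theorem 7). The asymptotic constant comes from a sharp inequality for the Gaussian channel (Proposition 5).

#### Paper Organization

Sec. II sets up the problem, Sec. III states the results and explains their proofs, and Sec. IV concludes. Full proofs are in the appendices.

#### Notation

Rates are in nats, and distortions are not normalized by the dimension. The Euclidean norm is $|\cdot|$. For random vectors, we write
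$$\langle U,V\rangle=\mathbb E[U\cdot V],\qquad \|U\|^2=\langle U,U\rangle,\qquad \mathsf{mmse}(U|V)=\|U-\mathbb E[U|V]\|^2 .$$
We call $U$ *$t$-sub-Gaussian* if $\mathbb E e^{h\cdot U}\le e^{t|h|^2/2}$ for all $h$. A *posterior sample* of $V$ given $U$ is a draw from $P_{V|U}$ that is independent of all else given $U$. We set
$$c_*=\max_{0<\tau<1}\frac{\tau+\tau^2}{-\ln(1-\tau)}\approx1.097 .$$

## II. System Model

The source $X\in\mathbb R^M$ is nonconstant and square integrable. The encoder observes
$$Y=AX+Z,\tag{1}$$
where $A\in\mathbb R^{L\times M}$ has rank $M$ and $Z\sim\mathcal N(0,\sigma^2\mathbf I_L)$ is independent of $X$. The eigenvalues of $AA^T$ are $\lambda_1\ge\dots\ge\lambda_L$, so that $\lambda_M>0$. We write $I_0=I(X;Y)$ and $g(y)=\mathbb E[X|Y=y]$. As in [1], we compare single-letter quantities.

#### Indirect Source Coding

Let $D_V(R)$ be the quadratic distortion-rate function of a vector $V$. The indirect distortion-rate function $D_{X|Y}(R)$ is the least $\|X-\hat X\|^2$ over Markov chains $X-Y-\hat X$ with $I(Y;\hat X)\le R$. It satisfies [3]
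$$D_{X|Y}(R)=\mathsf{mmse}(X|Y)+D_{g(Y)}(R)\ \ge\ D_X(R).\tag{2}$$

#### Compress-and-Estimate Source Coding

Call $C$ *$\theta$-optimal for $V$* if it minimizes $\|V-C\|^2+2\theta I(V;C)$. The following facts are essentially classical [4], [13]; Appendix A recalls the proof.

**Lemma 1.** *Let $V$ be square integrable and $\theta>0$.*

*(i) A square-integrable $C$ with law $Q$ is $\theta$-optimal if and only if, with $q(v)=\int e^{-|v-c|^2/2\theta}Q(dc)$,*
$$P(dc|v)=\frac{e^{-|v-c|^2/2\theta}}{q(v)}\,Q(dc),\qquad \sup_u\ \mathbb E\,\frac{e^{-|V-u|^2/2\theta}}{q(V)}\le1 .\tag{3}$$
*In that case $V-C$ is $\theta$-sub-Gaussian given $C$. In particular, $\mathbb E[V|C]=C$.*

*(ii) $D_V(R)$ is attained. If $V$ has no atoms and $R>0$, there is a $\theta>0$ such that every channel attaining $D_V(R)$ is $\theta$-optimal and has rate exactly $R$.*

*(iii) If $V$ has a positive density, the $\theta$-optimal channel is unique.*

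Hence, for each $R>0$, exactly one channel $P_{C|Y}$ attains $D_Y(R)$. With $X-Y-C$, the CE distortion-rate function is
$$D_{CE}(R)=\mathsf{mmse}(X|C).$$
For Gaussian $X$, this is the function computed in [1].

## III. Main Results

### A. Conditions for Equality

In this subsection only, $X$ has mean zero and identity covariance, as in [1]. We use singular-vector coordinates, so that $Y_l=\sqrt{\lambda_l}X_l+Z_l$ for $l\le M$ and $Y_l=Z_l$ for $l>M$. For $R>0$, define $\theta_R$ and $k$ by
$$R=\frac12\sum_{l=1}^L\ln^+\frac{\lambda_l+\sigma^2}{\theta_R},\qquad k=\#\{l:\lambda_l+\sigma^2>\theta_R\}.$$

**Theorem 2.** *Let $X$ have mean zero and identity covariance, and let $R>0$. Then $D_{CE}(R)=D_{X|Y}(R)$ if and only if $k\le M$ and the following hold:*

*(a) $X_{\le k}$ is Gaussian and independent of $X_{>k}$;*

*(b) $\lambda_l/(\lambda_l+\sigma^2)^2$ takes the same value $\gamma$ for all $l\le k$;*

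*(c) $Y_{>k}$ is $\theta_R$-sub-Gaussian, and $\mathbb E[X_{>k}|Y]$ is $\gamma\theta_R$-sub-Gaussian.*

The proof (Appendix B) equates the two forms (3) of a channel that solves both problems. This forces $g$ to be linear along the compressed directions, and hence the density of $Y$ to have a Gaussian factor.

#### Discussion

For Gaussian $X$, conditions (b) and (c) give the low-rate equality of [1, Sec. III-A]. Theorem 2 shows that this is the only mechanism for equality. A non-Gaussian component is allowed only if it is independent of the compressed part and both encoders ignore it. If no one-dimensional projection of $X$ is Gaussian, then CE is strictly suboptimal at every positive rate.

### B. Performance Gap

We now drop the assumptions on the mean and covariance. The first step bounds the CE distortion by that of any description of the noiseless source, with leading constant one.

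**Proposition 3.** *Let $C$ be $\theta$-optimal for $Y$. For every square-integrable $F\in\mathbb R^M$ such that $F-X-Y-C$,*
$$\mathsf{mmse}(X|C)\le\|X-F\|^2+\frac{2\theta+4\sigma^2}{\lambda_M}\,I(Y;F).$$

The decoder outputs $\mathbb E[F|C]$. Its excess error splits into a compression term and a noise term. These are controlled by $I(Y;F|C)$ and $I(C;F)$, whose sum is $I(Y;F)$.

**Theorem 4.** *Let $R>0$, $\kappa>1$ and $\lambda_1/\lambda_M\le\chi$. Then*
$$D_{CE}(\kappa R)\le\begin{cases}\Bigl(1+\dfrac{3\chi}{\kappa-1}\Bigr)D_X(R),&\kappa R<I_0,\\[2mm] 2\,\mathsf{mmse}(X|Y),&\kappa R\ge I_0.\end{cases}$$
*In particular, $D_{CE}((1+3\chi)R)\le2D_{X|Y}(R)$.*

The second case is Donoho's argument [8]. In the first case, CE competes with an encoder that sees $X$ without noise. The reason is that the extra rate $(\kappa-1)R$ forces $\theta R$ to be small compared with $D_X(R)$. Both results are proved in Appendix C.

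To find the sharp behavior near $\kappa=1$, we first treat the rate $I_0$, where $C$ is a posterior sample of $AX$.

**Proposition 5.** *Let $V$ be square integrable, $G$ an independent standard Gaussian vector, $s>0$, and $V'$ a posterior sample of $V$ given $V+sG$. Then*
$$\mathsf{mmse}(V|V')\le2c_*\,s^2\,I(V;V+sG).$$
*Equality holds for an isotropic Gaussian $V$ of suitable variance.*

The proof (Appendix D) bounds the MMSE at every lower signal-to-noise ratio by a resolvent of the posterior sampling operator, and then integrates. The inequality survives when the compression error is only approximately Gaussian.

**Proposition 6.** *Let $\sigma=1$, and let $X-Y-C$ with $C\in\mathbb R^L$ square integrable and $r=I(Y;C)<I_0$. Put $\delta=\|Y-C\|^2-L$ and $\ell=\delta+2r$. Then $\delta>0$ and, for an absolute constant $K$,*
$$\mathsf{mmse}(AX|C)\le c_*\ell+K\delta^{1/4}\ell^{3/4}.$$

Continuity alone cannot give this, since a small change in the noise can change a conditional mean abruptly in high dimension. In Appendix E we perturb the input and the noise level as well, and choose the perturbation by a variational argument.

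For $\kappa,\chi\ge1$, define the worst-case ratio
$$\Gamma(\kappa,\chi)=\sup\frac{D_{CE}(\kappa R)}{D_{X|Y}(R)},$$
where the supremum is over all $R>0$ and all models (1), in any dimension, with $\lambda_1/\lambda_M\le\chi$.

**Theorem 7.** *We have $\Gamma(1,\chi)=\infty$. For $\kappa>1$,*
$$\max\Bigl\{2,\ 1+\frac{c_*\chi}{\kappa-1}\Bigr\}\le\Gamma(\kappa,\chi)\le\max\Bigl\{2,\ 1+\frac{3\chi}{\kappa-1}\Bigr\}.\tag{4}$$
*Thus $\Gamma(\kappa,\chi)=2$ for $\kappa\ge1+3\chi$. As $\kappa\downarrow1$, uniformly in $\chi$,*
$$\Gamma(\kappa,\chi)=\frac{c_*\chi}{\kappa-1}\Bigl(1+O\bigl((\kappa-1)^{1/4}\bigr)\Bigr).\tag{5}$$

The proof is in Appendix G. When $\chi=1$, the lower bounds use $A=\mathbf I$. So even for direct measurements, doubling the rate does not guarantee a factor of two, while quadrupling it does.

### C. A Channel Code Example

The source that attains (5) is built from a channel code of rate just below capacity. An encoder that decodes it can describe it almost without error. The CE encoder treats it as Gaussian. This is a rate-distortion analogue of the known Gaussian behavior of good codes below their decoding threshold [14].

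**Proposition 8.** *Let $P>0$, $1<\theta_0<1+P$ and $t=P/(1+P)$. There are $\rho<\frac12\ln(1+P)$ and sources $S\in\mathbb R^n$, each with at most $e^{n\rho}$ values, with the following properties. Let $Y=S+Z$ with $\sigma=1$, and let $C$ be $\theta_0$-optimal for $Y$. As $n\to\infty$, some decoder $\hat S(Y)$ with at most $e^{n\rho}$ values has $\|S-\hat S\|^2\to0$, whereas*
$$\frac{I(Y;C)}n\to\frac12\ln\frac{1+P}{\theta_0},\qquad \frac{\mathsf{mmse}(S|C)}n\to t+\theta_0t^2 .$$

The proof is in Appendix F. To obtain the lower bound in (4), we append many weak Gaussian coordinates. They absorb the extra rate of the CE encoder and keep its water level just above the noise variance.

## IV. Conclusion

For sources with identity covariance, exact optimality of CE requires an independent Gaussian component. Approximate optimality holds for all square-integrable sources: a rate factor that depends only on the condition number brings the distortion within the best possible factor of two. We have not determined $\Gamma(\kappa,\chi)$ exactly for $1<\kappa<1+3\chi$, and our results do not cover matrices without full column rank.

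## Appendix A. Auxiliary Facts and Proof of Lemma 1

The Donsker–Varadhan inequality gives
$$\mathbb Ef(U,U')\le I(U;U')+\ln\sup_u\mathbb Ee^{f(U,u)}.\tag{6}$$

Suppose $N$ is $t$-sub-Gaussian given $U$, and $\xi$ is a function of $(U,U')$. Apply (6), given $U$, to $aN\cdot\xi-a^2t|\xi|^2/2$, average, and optimize over $a$. This gives the decoupling inequality (cf. [15])
$$|\langle N,\xi\rangle|\le\|\xi\|\sqrt{2t\,I(N;U'|U)}.\tag{7}$$

Let $G\in\mathbb R^L$ be standard Gaussian and independent of $V$. For any $\Xi$, we have $h(V+sG|\Xi)\le\frac L2\ln(2\pi s^2)+\|V+sG-\Xi\|^2/2s^2$. This gives the Shannon lower bound in the form
$$\|V+sG-\Xi\|^2+2s^2I(V+sG;\Xi)\ge Ls^2+2s^2I(V;V+sG).\tag{8}$$
Equality holds when $\Xi$ is a posterior sample of $V$ given $V+sG$.

*Proof of Lemma 1.* (i) For any law $Q$, let $P^Q$ be the kernel in (3). For any channel,
$$\|V-C\|^2+2\theta\,\mathbb E\,\mathrm{KL}(P_{C|V}\|Q)=-2\theta\,\mathbb E\ln q(V)+2\theta\,\mathbb E\,\mathrm{KL}(P_{C|V}\|P^Q).$$
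Also $\mathbb E\,\mathrm{KL}(P_{C|V}\|Q)\ge I(V;C)$, with equality when $Q$ is the law of $C$. So an optimal channel equals $P^Q$ for its own marginal $Q$, and this $Q$ maximizes $\mathbb E\ln q(V)$. The one-sided derivative toward a point mass at $u$ gives the inequality in (3).

Conversely, under (3) the objective equals $-2\theta\,\mathbb E\ln q(V)$. By (6) with $f=-|v-c|^2/2\theta-\ln q(v)$, no channel does better. Finally,
$$\mathbb E[e^{h\cdot(V-c)}\mid C=c]=e^{\theta|h|^2/2}\ \mathbb E\,\frac{e^{-|V-c-\theta h|^2/2\theta}}{q(V)}\le e^{\theta|h|^2/2}.$$

(ii) Minimizing sequences are tight, and both distortion and mutual information are weakly lower semicontinuous. So minimizers exist. If $V$ has no atoms, then $I(V;V)=\infty$, so $D_V>0$. Since $D_V$ is convex and tends to zero, it is strictly decreasing. Take $-2\theta$ to be a supporting slope at $R$.

(iii) By strict concavity of the logarithm, two optimal laws $Q$ have the same $q$ almost everywhere. Gaussian convolution is injective, so the laws coincide. ∎

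We also need an identity for the noise. Let $C$ be $\theta$-optimal for $Y$ in (1), and put $m(y)=\mathbb E[C|Y=y]$. The function $\pi_c(y)=e^{-|y-c|^2/2\theta}/q(y)$ has gradient $\pi_c(y)(c-m(y))/\theta$. For $Q$-almost every $c$, this gradient is integrable and $\mathbb E[Z|C=c]=\mathbb E[Z\pi_c(Y)]$. Gaussian integration by parts, given $X$, therefore yields
$$\mathbb E[Z|C]=\frac{\sigma^2}{\theta}\,\mathbb E[C-m(Y)\mid C].\tag{9}$$

## Appendix B. Proof of Theorem 2

*Necessity.* Let $C\sim Q$ be the CE reproduction, $\theta$-optimal for $Y$, and let $\hat X=\hat x(C)=\mathbb E[X|C]$. The Jacobian of $g$ is $\sigma^{-2}\mathrm{Cov}(X|Y=y)A^T$, which has rank $M$ everywhere. Hence $g(Y)$ has no atoms.

If equality holds, then by (2) $\hat X$ attains $D_{g(Y)}(R)$. By Lemma 1, it is $\gamma\theta$-optimal for $g(Y)$ for some $\gamma>0$, and $I(g(Y);\hat X)=R=I(Y;C)$. Equality in data processing means that the two pairs have the same likelihood ratio with respect to the product of their marginals. Taking logarithms in (3) shows that
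$$\gamma\,y\cdot c-g(y)\cdot\hat x(c)$$
is, $P_Y\otimes Q$-almost everywhere, a function of $y$ plus a function of $c$. It has mean zero in each variable separately, so it vanishes. By continuity, for $Q$-almost every $c$,
$$g(y)\cdot\hat x(c)=\gamma\,y\cdot c\quad\text{for all }y.\tag{10}$$

Put $y=Y$ in (10), multiply by $Y$, and take expectations. Since $\mathbb E[Yg(Y)^T]=A$, we obtain
$$A\hat x(c)=\gamma\Sigma c,\qquad \Sigma=AA^T+\sigma^2\mathbf I.\tag{11}$$
Let $\mathcal F$ be the span of the support of $Q$. It is nonzero because $R>0$. By (9), $A\hat X=C-\mathbb E[Z|C]$ lies in $\mathcal F$. So (11) shows that $\mathcal F$ is invariant under $\Sigma$ and contained in the range of $A$. We may therefore choose singular-vector coordinates in which $\mathcal F$ is spanned by the coordinates in a set $\mathcal K\subseteq\{1,\dots,M\}$.

By (11), $\hat x_l(c)=\gamma(\lambda_l+\sigma^2)c_l/\sqrt{\lambda_l}$. Both sides of (10) are now linear in $c$, so (10) holds on all of $\mathcal F$. Hence
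$$g_l(y)=\frac{\sqrt{\lambda_l}}{\lambda_l+\sigma^2}\,y_l,\qquad l\in\mathcal K.\tag{12}$$
Conditioning (12) on $C$ gives $\hat X_l=\sqrt{\lambda_l}\,C_l/(\lambda_l+\sigma^2)$. Comparing the two expressions for $\hat X_l$ gives $\gamma=\lambda_l/(\lambda_l+\sigma^2)^2$ for $l\in\mathcal K$.

Tweedie's formula $Ag(y)=y+\sigma^2\nabla\ln p_Y(y)$ and (12) give $\partial_l\ln p_Y(y)=-y_l/(\lambda_l+\sigma^2)$ for $l\in\mathcal K$. So $Y_{\mathcal K}$ is Gaussian and independent of the other coordinates. Dividing by the characteristic function of $Z$ shows the same for $X_{\mathcal K}$.

By (3), the channel to $C$ depends only on $Y_{\mathcal K}$. Thus $C$ is independent of $Y_{\mathcal K^c}$, and so of $\mathbb E[X_{\mathcal K^c}|Y]$. Both $C$ and $\hat X$ vanish outside $\mathcal K$. By Lemma 1(i), $Y_{\mathcal K^c}$ is therefore $\theta$-sub-Gaussian and $\mathbb E[X_{\mathcal K^c}|Y]$ is $\gamma\theta$-sub-Gaussian. In particular, $\lambda_l+\sigma^2\le\theta$ for $l\notin\mathcal K$.

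Finally, $C$ is $\theta$-optimal for the Gaussian vector $Y_{\mathcal K}$, so it is the reverse water-filling channel at level $\theta$. Since its support spans $\mathcal F$, we have $\lambda_l+\sigma^2>\theta$ for $l\in\mathcal K$. Hence $\theta=\theta_R$ and $\mathcal K=\{1,\dots,k\}$. As $\lambda_k>\lambda_{k+1}$ when $k<L$, the conditions do not depend on the choice of singular vectors.

*Sufficiency.* For a source with independent parts, (3) factorizes, so a product of $\theta$-optimal channels is $\theta$-optimal. Also by (3), the constant reproduction $0$ is $\theta$-optimal for a $\theta$-sub-Gaussian vector.

Let $C_1$ be the reverse water-filling reproduction of $Y_{\le k}$ at level $\theta_R$. It has rate $R$. By (a) and (c), $(C_1,0)$ is $\theta_R$-optimal for $Y$. By (a) and (b),
$$g(Y)=\bigl(\sqrt\gamma\,Y_{\le k},\ \mathbb E[X_{>k}|Y]\bigr),$$
and the two parts are independent. By (c), $(\sqrt\gamma\,C_1,0)$ is $\gamma\theta_R$-optimal for $g(Y)$, also at rate $R$. Now (2) gives equality. ∎

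## Appendix C. Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Put $W=Y-C$, $\bar F=\mathbb E[F|C]$ and $\xi=F-\bar F$. Since $\xi$ is orthogonal to functions of $C$,
$$\|X-\bar F\|^2=\|X-F\|^2-\|\xi\|^2+2\langle X,\xi\rangle.\tag{13}$$
Let $A^+=(A^TA)^{-1}A^T$, whose operator norm is $\lambda_M^{-1/2}$. Since $X=A^+(C+W-Z)$,
$$\langle X,\xi\rangle=\langle A^+W,\xi\rangle-\langle A^+Z,\xi\rangle .$$
Given $C$, the vector $W$ is $\theta$-sub-Gaussian. So (7) gives
$$|\langle A^+W,\xi\rangle|\le\|\xi\|\sqrt{2\theta\,I(Y;F|C)/\lambda_M}.$$

For the noise term, let $F'$ be a posterior sample of $F$ given $C$. Then $\langle A^+Z,\xi\rangle=\langle A^+Z,F-F'\rangle$ and $\|F-F'\|^2=2\|\xi\|^2$. The noise $Z$ is independent of $F$, and
$$I(Z;F'|F)\le I(Z,F;F')\le I(C;F')=I(C;F).$$
Applying (7) given $F$, we obtain
$$|\langle A^+Z,\xi\rangle|\le\|\xi\|\sqrt{4\sigma^2I(C;F)/\lambda_M}.$$

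Since $I(Y;F|C)+I(C;F)=I(Y;F)$, the Cauchy–Schwarz inequality gives $\langle X,\xi\rangle\le a\|\xi\|$ with $a^2=(2\theta+4\sigma^2)I(Y;F)/\lambda_M$. Substitute this in (13) and use $2a\|\xi\|-\|\xi\|^2\le a^2$. ∎

*Proof of Theorem 4.* Put $r=\kappa R$.

Suppose $r\ge I_0$. Choose $\theta\le\sigma^2$ with $r=I_0+\frac L2\ln(\sigma^2/\theta)$. Represent $Y$ as $AX'+Z'+Z''$, where $X'$ has the law of $X$, the three terms are independent, and $Z'$, $Z''$ are white Gaussian with variances $\sigma^2-\theta$ and $\theta$. Draw this decomposition independently of $X$ given $Y$.

Then $C=AX'+Z'$ has rate $r$, and it is $\theta$-optimal by (8). Given $C$, the vector $X'$ is independent of $X$. Given $Y$, the vectors $X$ and $X'$ are independent and identically distributed. Hence
$$\mathsf{mmse}(X|C)=\mathsf{mmse}(X|C,X')\le\|X-X'\|^2=2\,\mathsf{mmse}(X|Y).$$

Now suppose $r<I_0$. Let $C$ be the CE reproduction, $\theta$-optimal at rate $r$, and put $\delta=\|Y-C\|^2-L\sigma^2$. Inequality (8) and comparison of $C$ with the reproduction $AX$ give
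$$2\sigma^2(I_0-r)\le\delta\le2\theta(I_0-r).$$
So $\delta>0$ and $\theta\ge\sigma^2$.

Let $F$ attain $D_X(R)$, with $F-X-Y-C$. Then $I(Y;F)\le R$ and $\|Y-AF\|^2\le L\sigma^2+\lambda_1D_X(R)$. Comparing $C$ with $AF$ gives
$$\delta+2\theta(\kappa-1)R\le\lambda_1D_X(R).\tag{14}$$
By Proposition 3 and (14),
$$D_{CE}(r)\le D_X(R)+\frac{6\theta R}{\lambda_M}\le\Bigl(1+\frac{3\chi}{\kappa-1}\Bigr)D_X(R).$$
The last claim of the theorem follows from (2). ∎

## Appendix D. Proof of Proposition 5

By scaling, take $s=1$, and put $U=V+G$. On vector-valued functions, define $\Pi:L^2(P_U)\to L^2(P_V)$ by $\Pi\phi=\mathbb E[\phi(U)|V]$. Then $T=\Pi\Pi^*$ satisfies $0\le T\le1$ and $Tf=\mathbb E[f(V')|V]$. Let $v$ be the identity function, and let $\nu$ be the spectral measure of $T$ at $v$. Since $(V,V')$ is exchangeable,
$$\mathsf{mmse}(V|V')=\|v\|^2-\|Tv\|^2=\int(1-\tau^2)\,\nu(d\tau).\tag{15}$$

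For $0<t<1$, let $U_t=\sqrt t\,U+\sqrt{1-t}\,G'$, with $G'$ an independent standard Gaussian vector. Put $\eta=\mathbb E[V|U_t]$ and $\phi(U)=\mathbb E[\eta|U]$.

Given $V$, the vector $\eta$ is a function of the standard Gaussian vector $\sqrt t\,G+\sqrt{1-t}\,G'$, and $\phi$ is its conditional expectation given $G$. Both have conditional mean $\Pi\phi$. Conditioning on $G$ multiplies the squared norm of the Hermite component of degree $j$ by $t^j$. Therefore
$$\|\phi\|^2-\|\Pi\phi\|^2\le t\,\|\eta-\Pi\phi\|^2 .$$
It follows that
$$\begin{aligned}\mathsf{mmse}(V|U_t)&=\|v-\Pi\phi\|^2+\|\eta-\Pi\phi\|^2\\&\ge\|v\|^2-2\langle\Pi^*v,\phi\rangle+t^{-1}\bigl\langle\phi,\ (1-(1-t)\Pi^*\Pi)\phi\bigr\rangle .\end{aligned}$$
Minimizing this quadratic over $\phi$ gives
$$\mathsf{mmse}(V|U_t)\ge\|v\|^2-t\bigl\langle v,\ T(1-(1-t)T)^{-1}v\bigr\rangle=\int\frac{1-\tau}{1-(1-t)\tau}\,\nu(d\tau).$$

The I-MMSE formula [16] states that $2I(V;U)=\int_0^1\mathsf{mmse}(V|U_t)\,dt$. Hence
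$$2I(V;U)\ge\int\frac{1-\tau}{\tau}\ln\frac1{1-\tau}\ \nu(d\tau),$$
with the integrand extended by continuity to $\tau=0,1$. By the definition of $c_*$, the integrand is at least $(1-\tau^2)/c_*$. Together with (15), this proves the inequality.

For $V\sim\mathcal N(0,\frac{\tau}{1-\tau}\mathbf I)$, each coordinate contributes $\tau+\tau^2$ to $\mathsf{mmse}(V|V')$ and $-\ln(1-\tau)$ to $2I(V;U)$. The maximizing $\tau$ gives equality. ∎

## Appendix E. Proof of Proposition 6

Write
$$S=AX,\quad W=Y-C,\quad H=\mathbb E[S|C],\quad D=\|S-H\|^2,\quad \Delta=\|S-C\|^2=D+\|C-H\|^2 .$$
By (8), $\delta\ge2(I_0-r)>0$, so $2I_0\le\ell$. Put $\epsilon=(\delta/\ell)^{1/4}\le1$. All implied constants below are absolute.

*Step 1: a crude bound.* Expanding $W=S-C+Z$ gives
$$\Delta=\delta+2\langle Z,C-S\rangle,\qquad \langle W,S-C\rangle=(\Delta+\delta)/2 .$$
Since $I(Z;C|S)\le r$, inequality (7) gives $\Delta\le\delta+2\sqrt{2r\Delta}\le\delta+4r+\Delta/2$. Hence $D\le\Delta\le4\ell$. This proves the proposition when $19\epsilon^2\ge1/4$, so assume $19\epsilon^2<1/4$.

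*Step 2: a Gaussian coupling.* We have
$$\mathbb E\,\mathrm{KL}\bigl(P_{W|C}\,\|\,\mathcal N(0,\mathbf I)\bigr)=\delta/2+r-I_0\le\delta/2 .$$
Talagrand's inequality [18] bounds the squared quadratic Wasserstein distance to $\mathcal N(0,\mathbf I)$ by twice the relative entropy. Apply it given $C$. We obtain a standard Gaussian vector $G$, independent of $C$ and generated from $(C,Y)$, with $\|W-G\|^2\le\delta$. Then $I(S;C,G)\le I_0$, and
$$\langle G,S\rangle=\langle G,S-C\rangle\ge\Delta/2-\sqrt{\delta\Delta}\ge\Delta/2-2\epsilon^2\ell.\tag{16}$$

*Step 3: an upper barrier.* Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^L$-valued functions of $C$. For $V\in\mathcal H$ and $s\in[\frac12,2]$, put
$$\Phi(V,s)=2s^2I(V;V+sG).$$
By (8), its equality case, and data processing,
$$\Phi(V,s)=\min_\Xi\ \bigl\{\|V-\Xi\|^2-2s\langle G,\Xi\rangle+2s^2I(\Xi;C,G)\bigr\},\tag{17}$$
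where $\Xi$ ranges over square-integrable vectors jointly distributed with $(C,G)$. Taking $\Xi=S$ and using (16) gives
$$\Phi(V,s)\le B(V,s)+8\epsilon^2\ell,\qquad B(V,s):=\|V-H\|^2+D-s\Delta+s^2\ell.\tag{18}$$
Note that $B(C,1)=\ell$.

*Step 4: the barrier nearly touches at $(C,1)$.* Let $C'$ be a posterior sample of $C$ given $C+G$. Then $2I(Y;C')\le\Phi(C,1)$. From $\|C+G-C'\|^2=L$, we get $\|C'-C\|^2=2\langle G,C'-C\rangle$. Therefore
$$\|Y-C'\|^2=L+\delta+2\langle G-W,\ C'-C\rangle .$$
The I-MMSE formula, monotonicity of the MMSE, and (18) give
$$\|C'-C\|^2=2\,\mathsf{mmse}(C|C+G)\le2\Phi(C,1)\le18\ell .$$
Now apply (8) to $Y$ with $\Xi=C'$. This yields $2r\le2I_0\le\delta+2\sqrt{18\delta\ell}+\Phi(C,1)$, and so
$$\Phi(C,1)\ge\ell-11\epsilon^2\ell.\tag{19}$$

*Step 5: a nearby stationary point.* In the spirit of the Brøndsted–Rockafellar argument [19], maximize
$$\Phi(V,s)-B(V,s)-\|V-C\|^2-\ell(s-1)^2$$
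over $\mathcal H\times[\frac12,2]$. By (17), $\Phi-B$ is an infimum of functions that are affine in $V$ and jointly continuous for the weak topology on $\mathcal H$. So the objective is weakly upper semicontinuous. Its superlevel sets are bounded by (18), so a maximizer $(V,s)$ exists. By (18) and (19),
$$\|V-C\|^2+\ell(s-1)^2\le19\epsilon^2\ell .$$
In particular, $s$ is an interior point. Also $\Phi(V,s)\le B(V,s)+8\epsilon^2\ell$ and $\Phi(V,s)\ge B(V,s)-11\epsilon^2\ell$. Since $\|C-H\|^2\le\Delta\le4\ell$, we conclude that $\Phi(V,s)=\ell+O(\epsilon\ell)$.

Put $\hat V=\mathbb E[V|V+sG]$, $\mu=\|V-\hat V\|^2$ and $b=V-\mathbb E[\hat V|C]$. We use the gradient formula of [17]: for any square-integrable input $x$, one has $\nabla_{\mathbf H}I(x;\mathbf Hx+G)=\mathbf H\mathbf E$, where $\mathbf E$ is the MMSE matrix. Apply it to $x=(V,\psi)$, with $\psi\in\mathcal H$ and $\mathbf H=s^{-1}[\mathbf I,\ a\mathbf I]$. We obtain
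$$\frac{d}{da}\Phi(V+a\psi,s)\Big|_{a=0}=2\langle b,\psi\rangle,\qquad \partial_s\Phi=\frac2s(\Phi-\mu).$$
The stationarity conditions are therefore
$$b=(V-H)+(V-C),\qquad \frac2s(\Phi-\mu)=-\Delta+2s\ell+2\ell(s-1).$$
They imply
$$\|b\|^2=\Delta-D+O(\epsilon\ell),\qquad 2\mu=\Delta+O(\epsilon\ell).\tag{20}$$

*Step 6: conclusion.* Let $V'$ be a posterior sample of $V$ given $V+sG$. Then $\|V-V'\|^2=2\mu$ and $V-\mathbb E[V'|V]=b$. By exchangeability, $\mathsf{mmse}(V|V')=2\mu-\|b\|^2$. Hence (20) and Proposition 5 give
$$D=\mathsf{mmse}(V|V')+O(\epsilon\ell)\le c_*\Phi(V,s)+O(\epsilon\ell)=c_*\ell+O(\epsilon\ell).\qquad∎$$

## Appendix F. Proof of Proposition 8

*Step 1: the code.* Define
$$\mathcal J(s,\theta)=\theta+\theta\ln\frac{P+s^2}\theta,\qquad \rho(s,\theta)=\frac12\Bigl(\ln\frac{P+s^2}\theta+1-\frac{s^2}\theta\Bigr).$$
Since $\ln\theta_0>1-1/\theta_0$, we can choose $\rho$ with $\rho(1,\theta_0)<\rho<\frac12\ln(1+P)$.

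For each $n$, draw $N=\lfloor e^{n\rho}\rfloor$ codewords $x_i$ independently from $\mathcal N(0,P\mathbf I_n)$, and let $S$ be a uniformly chosen codeword. Standard random coding and Gaussian tail bounds, with the Borel–Cantelli lemma, give the following almost surely: $\|S\|^2/n\to P$, $\max_i|x_i|^2=O(n)$, and the decoding error probability is exponentially small. This gives the claim about $\hat S$.

*Step 2: the code is as hard to compress as a Gaussian source.* Fix rational $(s,\theta)$ so close to $(1,\theta_0)$ that $s^2<\theta<P+s^2$ and $\rho(s,\theta)<\rho$. We show that almost surely, uniformly over $C$ with $S-Y-C$,
$$\|S+sZ-C\|^2+2\theta I(Y;C)\ge n\mathcal J(s,\theta)-o(n).\tag{21}$$

Put $w=P+s^2$ and $V=S+sZ$. For a small rational $\epsilon>0$, put $\beta=\mathcal J(s,\theta)/2\theta-\epsilon$, and define the event
$$\mathcal T=\bigl\{\,nw(1-2\epsilon)\le|V|^2\le n^2,\quad |Z|^2\ge n(1-2\epsilon)\,\bigr\}.$$
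Averaged over codebooks, its complement has exponentially small probability. So $\Pr(\mathcal T)\to1$ for almost every sequence of codebooks. Let
$$\phi_u(x)=\mathbb E\bigl[\mathbf 1_{\mathcal T}\,e^{n\beta-|V-u|^2/2\theta}\ \big|\ S=x\bigr].$$

We bound the mean and the maximum of $\phi_u$.

- If $x\sim\mathcal N(0,P\mathbf I_n)$, then $V\sim\mathcal N(0,w\mathbf I_n)$. On $\mathcal T$, its density is at most $(2\pi w)^{-n/2}e^{-n(1/2-\epsilon)}$. Hence $\mathbb E\phi_u(x)\le1$.
- For any $x$, expand the square and use the lower bound on $|Z|^2$ and $s^2<\theta$. This gives
$$\phi_u(x)\le e^{n\beta-ns^2(1-2\epsilon)/2\theta}\ \mathbb E\,e^{sZ\cdot(u-x)/\theta-|u-x|^2/2\theta}\le e^{n\rho(s,\theta)} .$$

The Chernoff bound now gives, for each $u$,
$$\Pr\Bigl(\frac1N\sum_i\phi_u(x_i)>2\Bigr)\le\exp\bigl(-(3-e)Ne^{-n\rho(s,\theta)}\bigr),$$
which is doubly exponentially small.

To take the supremum over $u$, it suffices to consider $|u|\le n$, because projecting $u$ onto that ball decreases $|V-u|$ on $\mathcal T$. The ball has a $1/n$-net with $e^{O(n\ln n)}$ points, and moving $u$ to the net changes $|V-u|^2$ by at most $4$. By a union bound and Borel–Cantelli, $\sup_uN^{-1}\sum_i\phi_u(x_i)=O(1)$ almost surely.

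Apply (6) to the pair $((S,Z),C)$ with $f=\mathbf 1_{\mathcal T}\,(n\beta-|V-c|^2/2\theta)$. Since $I(S,Z;C)=I(Y;C)$, we get
$$n\beta\Pr(\mathcal T)-\|V-C\|^2/2\theta\le I(Y;C)+O(1).$$
Letting $\epsilon\downarrow0$ proves (21). Fix a sequence of codebooks for which Step 1 and (21) hold for all these rational parameters.

*Step 3: the limits.* Let $C$ be $\theta_0$-optimal, and put $\tau=1-\theta_0/(1+P)$. Comparison with the channel $\tau Y+\mathcal N(0,\tau\theta_0\mathbf I)$ gives
$$\|Y-C\|^2+2\theta_0I(Y;C)\le n\mathcal J(1,\theta_0)+o(n).$$
Let $(a,\zeta,r)$ be any limit point of the bounded sequence $n^{-1}\bigl(\|S-C\|^2,\ \langle Z,C\rangle,\ I(Y;C)\bigr)$. By (21) and continuity,
$$a-2s\zeta+s^2+2\theta r\ge\mathcal J(s,\theta)$$
near $(1,\theta_0)$, with equality at that point. Matching the two partial derivatives gives $2r=\ln\frac{1+P}{\theta_0}$ and $\zeta=\tau$. Consequently $\|Y-C\|^2/n\to\theta_0$, and
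$$\langle Y,C\rangle=\|C\|^2=n(1+P-\theta_0)+o(n).$$

By (9), $\|C-m(Y)\|^2=\theta_0\langle Z,C\rangle=n\theta_0\tau+o(n)$. Direct expansion gives the same value for $\|C-\tau Y\|^2$. By orthogonality, $\|m(Y)-\tau Y\|^2=o(n)$. Using (9) once more, we find
$$\Bigl\|\mathbb E[Z|C]-\frac{C}{1+P}\Bigr\|^2=o(n),\qquad\text{that is,}\qquad \|\mathbb E[S|C]-tC\|^2=o(n).$$
Therefore $\mathsf{mmse}(S|C)/n\to P-t^2(1+P-\theta_0)=t+\theta_0t^2$. ∎

## Appendix G. Proof of Theorem 7

Dividing $Y$ by $\sigma$, we may take $\sigma=1$.

*Upper bounds.* The upper bound in (4) follows from Theorem 4 and (2). For (5), put $p=\kappa/(\kappa-1)$. If $\kappa R\ge I_0$, the ratio is at most $2$. Otherwise, (14) and $\theta\ge1$ give $\delta\le\lambda_1D_X(R)$ and $\ell\le p\lambda_1D_X(R)$. Proposition 6 then yields
$$D_{CE}(\kappa R)\le\frac{\mathsf{mmse}(AX|C)}{\lambda_M}\le\chi\,(c_*p+Kp^{3/4})\,D_X(R).$$
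This is the upper half of (5). The lower half follows from (4).

*The lower bound $2$.* This is the waste of rate on pure noise observed in [1]. Let $A=\mathbf I_L$ and $X=(X_1,0,\dots,0)$, with $X_1\sim\mathcal N(0,P)$. Put $t=P/(1+P)$, and take $R>\frac12\ln(1+P)$. Reverse water-filling gives
$$D_{X|Y}(R)=t+tPe^{-2R},\qquad D_{CE}(\kappa R)=t+\theta t^2,$$
where the water level $\theta$ tends to $1$ as $L\to\infty$. Let $L$, then $R$, then $P$ tend to infinity. The ratio tends to $2$.

*The remaining lower bounds.* Let $\kappa\ge1$, $0<\eta<P$ and $1<\theta_0<1+\eta$. Take $S$ from Proposition 8, and set
$$X=(S,X'),\qquad X'\sim\mathcal N\Bigl(0,\frac\eta\chi\,\mathbf I_{n'}\Bigr),\qquad A=\mathrm{diag}(\mathbf I_n,\sqrt\chi\,\mathbf I_{n'}),$$
with $X'$ independent of $S$. Here $n'=\lceil\alpha n\rceil$, where $\alpha>0$ solves
$$\ln\frac{1+P}{\theta_0}+\alpha\ln\frac{1+\eta}{\theta_0}=\kappa\ln(1+P).$$

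The $\theta_0$-optimal channel for $Y$ is the product of the channels for the two blocks. Write its rate as $\kappa R$. Then $R=\frac n2\ln(1+P)+o(n)$, which exceeds $n\rho$ for large $n$. The reproduction $(\hat S,0)$ is therefore admissible at rate $R$, and
$$D_{X|Y}(R)\le\frac{n\alpha\eta}{\chi}+o(n).$$
On the other hand, Proposition 8 and the MMSE of the second block give
$$D_{CE}(\kappa R)\ge n(t+t^2)+\frac{n\alpha\eta}{\chi(1+\eta)}-o(n).$$
Hence
$$\Gamma(\kappa,\chi)\ge\frac1{1+\eta}+\frac{\chi(t+t^2)}{\alpha\eta}.$$

As $\theta_0\downarrow1$, we have $\alpha\to(\kappa-1)\ln(1+P)/\ln(1+\eta)$. For $\kappa=1$, this limit is zero, so $\Gamma(1,\chi)=\infty$. For $\kappa>1$, let $\eta\downarrow0$ and use $\ln(1+P)=-\ln(1-t)$. Maximizing over $t$ gives $\Gamma(\kappa,\chi)\ge1+c_*\chi/(\kappa-1)$. ∎
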